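# Quasi-Polynomial Classical Estimation of Hamming-Weight Preserving Quantum Circuits with Independent Uniform Angles and Basis-State Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits of Reconfigurable Beam Splitter (RBS) gates can avoid barren plateaus, yet their direct simulation on $n$ qubits at Hamming weight $k$ requires $\binom nk$ amplitudes. We study their classical cost under the distribution used to define barren plateaus, namely independent uniform angles.

For a basis-state input and any observable of norm at most one with efficiently computable entries, we give a classical algorithm that approximates the expectation value with root-mean-square error $\varepsilon$ over the angles. For $D$ gates it runs in time $\mathrm{poly}(n)\,(D/\varepsilon)^{O(\log^5 D)}$. The connectivity, depth and Hamming weight are arbitrary, efficiently computable diagonal gates may be interleaved, and no quantum data are used.

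Under the same assumptions, a second algorithm takes $O(n)+D(2/\varepsilon)^{O(k)}$ operations. A third estimates the $l_2$ cost of a data loader in $O(D/\varepsilon^2)$ operations for every $k$.

## 1 Introduction

Monbroussou et al. [1] studied Hamming-weight (HW) preserving circuits as data loaders and trainable layers. For uniformly random angles, they related the gradient variance to $1/\binom nk$ without a design assumption. They suggested a quantum speedup that grows with $k$, and left open the simulability of RBS circuits with general connectivity.

Such circuits have no evident structure to exploit. They can generate the whole orthogonal group of a HW subspace [2]. Moreover, the conservation law keeps some operators of very high Pauli weight relevant at every depth.

Our main result is, informally, the following. *With a basis-state input and independent uniform angles, every bounded observable with efficiently computable entries can be estimated classically, on average over the angles, in quasi-polynomial time. This holds for every wiring and every Hamming weight.* For polynomial-size circuits in this setting, a gradient large enough to avoid a barren plateau can therefore be computed classically in quasi-polynomial time.

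We start from an observation in [1, Appendix F]: averaged over its angle, an RBS gate acts on probabilities by a stochastic matrix. We use the resulting exclusion process as a reference measure for the whole quantum evolution. Relative to this measure, the part of the evolution that an observable can detect has a quasi-polynomially bounded density. We compute that density by halving the circuit recursively. A compression step after each composition prevents the sign problem from accumulating.

Section 2 fixes the setting, Section 3 gives the main algorithm, and Section 4 gives the two faster ones. The longer proofs are in the appendices.

### Related work

RBS circuits on a line are simulable as matchgate circuits [3]. Lie-algebraic methods cover bounded Hamming weight [4], and representation-theoretic truncation applies to passive linear optics [5]. Cerezo et al. [6] asked whether the absence of barren plateaus implies simulability, possibly after collecting quantum data. Lerch et al. [7] obtain surrogates of that kind on small parameter patches.

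The closest rigorous result is that of Angrisani et al. [8]. They estimate observables in quasi-polynomial time on every architecture whose random layers are invariant under single-qubit Clifford gates. Number conservation violates this assumption. Suchsland et al. [9] propose local interference algorithms and give an approximate analysis of random $U(1)$-symmetric circuits. We know of no earlier quasi-polynomial guarantee for RBS circuits with arbitrary wiring and weight.

Several of our tools are borrowed. Recursive halving appears in circuit simulation [10] and in multilevel blocking for the sign problem [11]. The use of stable polynomials for exclusion processes is due to Borcea, Brändén and Liggett [12]. The balancing argument in Appendix C.1 follows, as we recall it, an idea from work on counting common bases of matroids [13]. We claim no novelty for that idea, and we prove the form needed here.

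## 2 Hamming-weight preserving circuits with random angles

### 2.1 Circuits

The RBS gate $R(\theta)$ fixes $|00\rangle$ and $|11\rangle$, and acts on $|01\rangle,|10\rangle$ by $\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}$.

**Definition 1 (Random-angle circuit).** A random-angle circuit is a product $U=U_D\cdots U_1$ with $D\ge2$ and $U_t=V_tR_t(\theta_t)$. Here $R_t$ is an RBS gate on an arbitrary fixed pair $(i_t,j_t)$, and $V_t$ is a fixed diagonal unitary on all $n$ qubits. The angles are independent and uniform on $[0,2\pi)$.

This includes Fermionic Beam Splitter (FBS) gates, which are RBS gates conjugated by CZ gates. For an input $\rho$ and a Hermitian $O$ with $\|O\|\le1$, put
$$f(\boldsymbol\theta)=\operatorname{tr}(OU\rho U^\dagger).$$
Norms of functions of the angles are $L^2$ norms. We count arithmetic and dictionary operations, and queries to entries of $O$ and $V_t$, at unit cost. Throughout, $0<\varepsilon<1/2$.

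### 2.2 The reference process

Let $T_t$ be the stochastic matrix that exchanges bits $i_t$ and $j_t$ with probability $1/2$. Let $Q_t$ be $T_t$ followed by flipping each bit independently with probability $\kappa=1/(2nD)$. For a time interval $I=(a,b]$, write $U_I,T_I,Q_I$ for the corresponding products. With probability at least $1/2$ no flip occurs, so $T_I\le2Q_I$ entrywise.

Entries of a density matrix are indexed by pairs $z=(x,x')$ of bit strings. The **sector** of $z$ is $s=x\oplus x'$, and we write $z\in s$. For $z=(x,x')$ and $z'=(y,y')$, define
$$G_I(z,z')=\langle y|U_I|x\rangle\,\overline{\langle y'|U_I|x'\rangle},\qquad w_I(z,z')=\sqrt{Q_I(x,y)\,Q_I(x',y')}.$$
For each sector $s$ and consecutive intervals $I,J$, Cauchy–Schwarz gives
$$\sum_{z'\in s}w_I(z,z')\le1,\qquad \sum_{z''\in s}w_I(z,z'')\,w_J(z'',z')\le w_{I\cup J}(z,z').\tag{1}$$

**Definition 2 (Kernels).** A kernel $A$ on $I$ assigns to each $(z,z')$ a function of the angles in $I$. Its **density** is $A/w_I$. Set
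$$\|A\|_{z,s}=\sup\Big\{\Big\|\sum_{z'\in s}A(z,z')b(z')\Big\|\ :\ \sum_{z'\in s}w_I(z,z')|b(z')|^2\le1\Big\},$$
and $\|A\|=\max_{z,s}\|A\|_{z,s}$.

Let $A*A'$ be the matrix product of kernels on consecutive intervals, with the middle index restricted to a list of at most $L$ sectors. Then
$$\|A*A'\|\le L\,\|A\|\,\|A'\|.\tag{2}$$
To see this, fix a middle sector and the later angles, and apply the bound for $A$. Then average over the later angles, apply the bound for $A'$, and use (1).

### 2.3 Sector histories

Expanding $G_I$ gate by gate writes it as a sum over sector histories $(s_a,\dots,s_b)$.

**Lemma 1 (Orthogonality).** There are mutually orthogonal subspaces of $L^2$, indexed by the sequences $(s_a\oplus s_t)_{t\in I}$, such that the contribution of each history lies in the subspace indexed by its sequence.

*Proof.* Fix $t\in I$ and a set $K$ of qubits. Negate the angles of those gates in $(a,t]$ that have exactly one qubit in $K$. This conjugates $U_{(a,t]}$ by $\prod_{i\in K}Z_i$, so it multiplies the contribution of a history by $(-1)^{|K\cap(s_a\oplus s_t)|}$. These substitutions are commuting unitary involutions of $L^2$. Take their joint eigenspaces. ∎

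## 3 Classical estimation at any Hamming weight

**Theorem 1.** Consider a random-angle circuit with a basis-state input and an observable $\|O\|\le1$. A randomized classical algorithm running in time
$$\mathrm{poly}(n)\,(D/\varepsilon)^{O(\log^5D)}$$
outputs an explicit trigonometric polynomial $\hat f$ such that $\|f-\hat f\|\le\varepsilon$ with probability at least $0.99$. The polynomial has degree at most two in each angle and can be evaluated within the same time. All implied constants are absolute.

**Corollary 1.** In this setting, suppose that $D\le\mathrm{poly}(n)$ and $\operatorname{Var}[\partial_{\theta_t}f]\ge1/\mathrm{poly}(n)$. Then $\partial_{\theta_t}f$ can be approximated classically, with inverse-polynomial relative error in $L^2$, in time $\exp(O(\log^6n))$.

*Proof.* Both $f$ and $\hat f$ have degree at most two in $\theta_t$, so $\|\partial_{\theta_t}(f-\hat f)\|\le2\varepsilon$. ∎

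### 3.1 Four ingredients

The first two lemmas say that few directions are detectable, and that little is detectable on a set of small weight. They are proved in Appendices A and B. Put
$$p=\lceil8\ln(5D)\rceil,\qquad N(\eta)=e\,(2/\eta^2)^p.$$

**Lemma 2 (Few detectable directions).** Fix $I$ and $z$. The map $b\mapsto\sum_{z'}G_I(z,z')b(z')$, from $\ell^2(w_I(z,\cdot))$ to $L^2$, has norm at most $\sqrt2$. At most $N(\eta)$ of its singular values are at least $\eta$.

**Lemma 3 (Small sets).** Let $\psi,\psi'$ be unit vectors. Let $q,q'$ be entrywise upper bounds on the distributions obtained by applying $T_I$ to $|\psi|^2,|\psi'|^2$. Fix $s$, and put $w(y)=\sqrt{q(y)q'(y\oplus s)}$. Then, for every function $b$,
$$\Big\|\sum_yb(y)\,(U_I\psi)_y\,\overline{(U_I\psi')_{y\oplus s}}\Big\|^2\le w(\operatorname{supp}b)^{1/3}\sum_yw(y)|b(y)|^2.$$

The third lemma, proved in Appendix C, makes the weights computable.

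**Lemma 4 (Conditioning the reference process).** Given $I,x,y$ and $0<\xi<1$, one can do the following in time $\mathrm{poly}(nD/\xi)$:

1. estimate $Q_I(x,y)$ to relative error $\xi$, with failure probability at most $\xi$;
2. sample a $Q$-trajectory conditioned on its endpoints $x,y$, to total variation error $\xi$.

For the last lemma, let $w$ be weights of total mass at most one on a finite set. For a Hilbert-space-valued function $v$ on that set, put
$$\Sigma_v=\sum_yw(y)\,v(y)v(y)^*,\qquad [v]=\|\Sigma_v\|^{1/2}.$$
Thus $[v]$ is the norm of the map $b\mapsto\sum wvb$ on $\ell^2(w)$. If $v$ is the density of $A(z,\cdot)$ on a sector $s$, then $[v]=\|A\|_{z,s}$.

Let $\phi_\eta$ equal $0$ on $[0,4\eta^2]$, equal $1$ on $[9\eta^2,\infty)$, and be linear in between. Let $\operatorname{clip}_B$ be the nearest-point projection onto the ball of radius $B$.

**Lemma 5 (Compression).** Suppose that some $g$ satisfies $[v-g]\le\eta$ and $\max_y\|g(y)\|\le B_0$. For $B\ge B_0+B_0^2/\eta$, the function
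$$u(y)=\operatorname{clip}_B\big(\phi_\eta(\Sigma_v)\,v(y)\big)\tag{3}$$
satisfies $[u-v]\le5\eta$.

*Proof.* Put $F=\phi_\eta(\Sigma_v)$. Then $[v-Fv]\le3\eta$. The rank of $F$ is the number of singular values of the map of $v$ above $2\eta$. This is at most the number of singular values of the map of $g$ above $\eta$, which is at most $B_0^2/\eta^2$. Hence $\sum w\|F(v-g)\|^2\le B_0^2$.

By Markov's inequality, the set $E=\{\|Fv\|>B\}$ has weight at most $\eta^2/B_0^2$. Write $Fv-u=cFv$, with a scalar function $0\le c\le1_E$. Then $[cF(v-g)]\le\eta$ and $[cFg]\le B_0\sqrt{w(E)}\le\eta$. ∎

Formula (3) does not require knowing $g$. Also, $B$ does not depend on the size of $v$.

### 3.2 Approximating the kernel of an interval

Suppose that we are given lists $\mathcal S_t$ of at most $L$ sectors each. For $I=(a,b]$, let $\tilde G_I$ be the part of $G_I$ formed by the histories with $s_t\in\mathcal S_t$ for all $a<t<b$.

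**Proposition 1.** For every interval $I$ and $0<\gamma<1$, there is a kernel $A_I$ with
$$\|A_I-\tilde G_I\|\le\frac{\gamma}{2L}$$
whose density satisfies $\|u_I(z,z')\|\le B=(2L/\gamma)^{O(\log^2D)}$.

Given $z,z'$ and $0<\xi<1$, a classical procedure returns $\hat u$ with $\|\hat u\|\le B$ and $\mathbb E\|\hat u-u_I(z,z')\|\le\xi$, in time
$$\mathrm{poly}(n)\,(2L/\gamma)^{O(\log^4D)}\,\xi^{-O(\log D)}.$$
The outputs are explicit trigonometric polynomials of degree at most two in each angle. Their inner products can be computed in time polynomial in their description size.

The proof is in Appendix D.

### 3.3 The algorithm

Let the input be $|x_0\rangle$. Set $z_0=(x_0,x_0)$, $\gamma=\varepsilon/(6\sqrt D)$ and $L=\lceil N(\gamma)\rceil$.

**Algorithm 1.**

1. Set $\mathcal S_0=\{0\}$.
2. For $t=1,\dots,D$:
   - Let $\mathcal C_t$ consist of $s$ and $s\oplus e_{i_t}\oplus e_{j_t}$ for all $s\in\mathcal S_{t-1}$.
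   - For each $s\in\mathcal C_t$, estimate $\|\tilde G_{(0,t]}\|_{z_0,s}$ to within $\gamma$.
   - Let $\mathcal S_t$ contain the sectors whose estimate is at least $2\gamma$. Abort if there are more than $L$.
3. Output a Monte Carlo estimate of
$$\sum_{s\in\mathcal S_D}\ \sum_{(y,y')\in s}A_{(0,D]}\big(z_0,(y,y')\big)\,\langle y'|O|y\rangle.\tag{4}$$

All sums are sampled in the same way. For distributions $\nu,\nu'$ and a bounded function $h$,
$$\sum_y\sqrt{\nu\nu'}\,h=\mathbb E_{y\sim(\nu+\nu')/2}\left[\frac{2\sqrt{\nu\nu'}}{\nu+\nu'}\,h\right].\tag{5}$$
The ratio lies in $[0,1]$. Lemma 4 supplies both the samples and estimates of the ratio.

*Proof of Theorem 1.* **Estimates.** The kernel $\tilde G_{(0,t]}$ involves only lists already constructed. By Proposition 1, the norm needed in step 2 is within $\gamma/2$ of $\|\Sigma_u\|^{1/2}$, where $u$ is the density of $A_{(0,t]}(z_0,\cdot)$ on $s$.

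Estimate $\Sigma_u$ by (5). With $M$ samples and accuracy $\xi$, the expected Hilbert–Schmidt error is $O(B^2(M^{-1/2}+\xi))$. There are at most $2LD$ estimates. By Markov's inequality, taking $M$ and $1/\xi$ polynomial in $LDB/\gamma$ makes all of them correct with probability at least $0.995$. Assume that they are.

**Size of the lists.** By Lemma 1, $\tilde G_{(0,t]}(z_0,\cdot)$ is obtained from $G_{(0,t]}(z_0,\cdot)$ by applying an orthogonal projection of $L^2$. Every retained sector therefore has $\|G_{(0,t]}\|_{z_0,s}\ge\gamma$. Different sectors have orthogonal domains and, by Lemma 1, orthogonal ranges. Lemma 2 gives $|\mathcal S_t|\le N(\gamma)$, so the algorithm does not abort.

**Discarded histories.** A gate either preserves a sector or flips its bits $i_t,j_t$. Thus a history that first leaves the lists at time $t$ does so through some $s\in\mathcal C_t\setminus\mathcal S_t$. These histories contribute
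$$e_{t,s}=\sum_{(y,y')\in s}\tilde G_{(0,t]}\big(z_0,(y,y')\big)\langle y'|O_t|y\rangle,\qquad O_t=U_{(t,D]}^\dagger OU_{(t,D]}.$$
The $e_{t,s}$ are mutually orthogonal by Lemma 1. A discarded sector has norm at most $3\gamma$, and $O_t$ is independent of the earlier angles. Writing $q=Q_{(0,t]}(x_0,\cdot)$, we obtain
$$\sum_s\|e_{t,s}\|^2\le9\gamma^2\,\mathbb E\sum_{y,y'}\frac{q(y)+q(y')}2\,|\langle y'|O_t|y\rangle|^2\le9\gamma^2.$$
The total discarded contribution has norm at most $3\gamma\sqrt D=\varepsilon/2$.

**Conclusion.** Replacing $\tilde G$ by $A$ in (4) costs at most $\gamma/(2L)$ per sector, and so at most $\gamma/2$ in total. With $M$ and $1/\xi$ as above, the sampling error in (4) is at most $\varepsilon/4$ with probability at least $0.995$. The total error is at most $\varepsilon$. Finally $L=(2/\gamma)^{O(\log D)}$, and Proposition 1 gives the running time. ∎

## 4 Small Hamming weight and the $l_2$ cost

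In the running-time comparison of [1, Table 1], classical evaluation costs $O(D\binom{n-2}{k-1})$, while quantum evaluation uses $O(D/\varepsilon^2)$ gates. At fixed $k$ and $\varepsilon$, the factor $n^{k-1}$ disappears for random angles.

For an input of weight $k$, let $m_t(i)$ be the occupation probability of qubit $i$ at time $t$, averaged over the angles. Each gate replaces two entries of $m_t$ by their mean. Put $H_t=\{i:m_t(i)>\delta\}$, so that $|H_t|\le k/\delta$.

**Theorem 2.** Consider a random-angle circuit with an input $\rho$ of weight $k$ and $\|O\|\le1$. Assume that $\rho$ or $O$ is diagonal. Let $f_\delta$ be the expectation value obtained by dephasing every qubit outside $H_t$ at every time $0\le t\le D$. Then
$$\|f-f_\delta\|^2\le(2\sqrt\delta)^{1/3}.$$
Consequently, $f(\boldsymbol\theta)$ can be estimated with root-mean-square error $\varepsilon$ in $O(n)+D(2/\varepsilon)^{O(k)}$ operations in each of these cases:

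1. the input is a basis state;
2. $O$ is diagonal, and the input is a pure state $\zeta$ with known occupations $m_0$, given by amplitude queries and samples from $|\zeta|^2$.

For a real data loader with unit target $y$, the cost function of [1] is $\|U|x_0\rangle-y\|^2=2-2\langle y|U|x_0\rangle$. Here the classical cost matches the quantum gate count above.

**Theorem 3.** Consider a random-angle circuit, a basis state $x_0$ of any weight, and a unit vector $y$ given by entry queries. A deterministic algorithm estimates $\langle y|U|x_0\rangle$ with root-mean-square error $\varepsilon$ in $O(D/\varepsilon^2)$ operations.

Both theorems are proved in Appendix E.

## 5 Discussion

For basis-state inputs and independent uniform angles, no choice of connectivity or Hamming weight gives more than a quasi-polynomial advantage in estimating the observables considered here. In particular, an exponentially large dynamical Lie algebra does not make these quantities exponentially hard.

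Averaging over the angles is essential. On dual-rail qubits, RBS and diagonal gates implement real rotations and CZ, which are computationally universal. A version of Theorem 1 valid for all angles would therefore place BQP in randomized quasi-polynomial time. Our results give no guarantee at trained or shared angles.

The exponent in Theorem 1 is large, and we do not claim that Algorithm 1 is practical. Whether polynomial time is possible remains open.

## References

1. L. Monbroussou, E. Z. Mamon, J. Landman, A. B. Grilo, R. Kukla, E. Kashefi, *Trainability and expressivity of Hamming-weight preserving quantum circuits for machine learning*, arXiv:2309.15547.
2. A. Stergiou, N. P. D. Sawaya, *Universality of quantum gates in particle and symmetry constrained subspaces*, arXiv:2605.00979.
3. R. Jozsa, A. Miyake, *Matchgates and classical simulation of quantum circuits*, Proc. R. Soc. A 464 (2008).
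4. A. Bärligea, M. L. Sims-Goh, J. S. Kottmann, *Enabling Lie-algebraic classical simulation beyond free fermions*, arXiv:2604.16701.
5. L. Monbroussou, H. Thomas, H. Mhiri, Z. Holmes, E. Kashefi, *Classical simulation and model concentration in passive linear optics*, arXiv:2607.24728.
6. M. Cerezo et al., *Does provable absence of barren plateaus imply classical simulability?*, arXiv:2312.09121.
7. S. Lerch et al., *Efficient quantum-enhanced classical simulation for patches of quantum landscapes*, arXiv:2411.19896.
8. A. Angrisani et al., *Classically estimating observables of noiseless quantum circuits*, arXiv:2409.01706.
9. P. Suchsland, B. Ware, V. D. Kurilovich, V. Smelyanskiy, K. Kechedzhi, *Local interference algorithms for observables in large random circuits*, arXiv:2611.23207.
10. S. Aaronson, L. Chen, *Complexity-theoretic foundations of quantum supremacy experiments*, arXiv:1612.05903.
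11. C. H. Mak, R. Egger, H. Weber-Gottschick, *Multilevel blocking approach to the fermion sign problem in path-integral Monte Carlo simulations*, Phys. Rev. Lett. 81 (1998).
12. J. Borcea, P. Brändén, T. M. Liggett, *Negative dependence and the geometry of polynomials*, J. Amer. Math. Soc. 22 (2009).
13. OpenAI, preprint on approximate counting of common bases of two matroids (2026), cited from memory.
14. E. H. Lieb, W. Thirring, *Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities*, in Studies in Mathematical Physics (1976).
15. A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier 20 (1970).
16. Y.-B. Choe, J. Oxley, A. Sokal, D. Wagner, *Homogeneous multivariate polynomials with the half-plane property*, Adv. Appl. Math. 32 (2004).
17. J. Misra, D. Gries, *Finding repeated elements*, Sci. Comput. Program. 2 (1982).

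# Appendix

## A Proof of Lemma 2

Let $q,q'$ be the reference distributions started from $x,x'$, at some time in $I$. Put
$$\xi(y,y')=\frac{G(z,(y,y'))}{(q(y)q'(y'))^{1/4}},\qquad X=\mathbb E\,\xi\xi^*.$$
At the end of $I$, the eigenvalues of $X$ are the squared singular values in question. Initially $X$ is a rank-one projector. By continuity, we may perturb the initial $q,q'$ to be strictly positive. We track $\operatorname{tr}X^r$ for integers $r\ge1$.

### A.1 One RBS gate

Call a string *active* if its two bits at the gate differ. Active strings come in pairs exchanged by the gate. The distributions $Tq,Tq'$ are constant on these pairs, so they commute with the gate as diagonal matrices.

Let $Y$ be multiplication by $u(y)u'(y')$, where $u=(q/Tq)^{1/4}$ and $u'=(q'/Tq')^{1/4}$. Write conjugation by $R(\theta)$ as $\sum_{v=-2}^2e^{iv\theta}\Pi_v$, with orthogonal projectors $\Pi_v$. With respect to $Tq,Tq'$, the new covariance is
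$$\bar X=\sum_v\Pi_vYXY\Pi_v.$$
We construct mutually orthogonal projectors $F_v$ such that
$$Y\Pi_vY\preceq M_v:=F_v+\tfrac78(I-F_v).\tag{6}$$

We use the following criterion. Let $e$ be a unit vector, and let $h$ satisfy $\|h\|\le1$ and
$$1-|\langle e,h\rangle|^2\le8(1-\|h\|^2).\tag{7}$$
Then $M=ee^*+\frac78(I-ee^*)$ satisfies $\langle h,M^{-1}h\rangle\le1$, and hence $hh^*\preceq M$.

On an active pair, $u_1^4+u_2^4=2$. We can therefore write $u_{1,2}^2=\cos\alpha\pm\sin\alpha$ with $|\alpha|<\pi/4$. Define $\alpha'$ similarly. All the operators split into blocks of three kinds.

*Neither string is active.* Here $Y=\Pi_0=1$. Take $F_0=1$.

*One string is active.* The projectors $\Pi_{\pm1}$ are onto the vectors $e=(1,\pm i)/\sqrt2$. Take $F_{\pm1}=\Pi_{\pm1}$. For $h=Ye$, we have $\|h\|^2=\cos\alpha$ and $|\langle e,h\rangle|^2\ge u_1u_2\ge\cos2\alpha$. Since $1-\cos2\alpha\le4(1-\cos\alpha)$, criterion (7) holds.

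*Both strings are active.* The block consists of $2\times2$ matrices. The map $Y$ scales the diagonal entries by $d=(u_1u_1',u_2u_2')$ and the off-diagonal entries by $o=(u_1u_2',u_2u_1')$. Cauchy–Schwarz gives $|d|^2,|o|^2\le2$.

The range of $\Pi_0$ is spanned by the identity and the antisymmetric matrix. After normalization, these have orthogonal images under $Y$, each of norm at most one. Let $F_0$ project onto these images. Then $Y\Pi_0Y\preceq F_0$.

The projectors $\Pi_{\pm2}$ are onto the matrices $a_\pm$ below. Let $F_{\pm2}$ project onto the corresponding $e_\pm$:
$$a_\pm=\frac12\begin{pmatrix}1&\pm i\\\pm i&-1\end{pmatrix},\qquad e_\pm=\frac1{\sqrt2}\begin{pmatrix}d_2/|d|&\pm io_2/|o|\\\pm io_1/|o|&-d_1/|d|\end{pmatrix}.$$
The $e_\pm$ are orthonormal and orthogonal to the range of $F_0$. Put $c=d_1d_2=o_1o_2=\sqrt{\cos2\alpha\cos2\alpha'}$. Then
$$\|Ya_\pm\|^2=\cos\alpha\cos\alpha',\qquad\langle e_\pm,Ya_\pm\rangle=\frac c{\sqrt2}\Big(\frac1{|d|}+\frac1{|o|}\Big)\ge c.$$
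Moreover,
$$1-c^2\le4(1-\cos\alpha)+4(1-\cos\alpha')\le8(1-\cos\alpha\cos\alpha').$$
Thus (7) holds, and (6) is proved.

### A.2 Iteration

The Lieb–Thirring inequality [14] states that $\operatorname{tr}(X^{1/2}MX^{1/2})^r\le\operatorname{tr}X^rM^r$ for $X,M\succeq0$. Together with (6), it gives
$$\operatorname{tr}\bar X^r=\sum_v\operatorname{tr}\big(X^{1/2}Y\Pi_vYX^{1/2}\big)^r\le\sum_v\operatorname{tr}X^rM_v^r\le\big(1+5(7/8)^r\big)\operatorname{tr}X^r.$$

A diagonal gate conjugates $X$ by a unitary. After the bit flips, each reference probability is at least $(1-\kappa)^n$ times its previous value. The flips therefore increase the Schatten norms of $X$ by a factor of at most $(1-\kappa)^{-n}$. Since $(1-\kappa)^{-nD}\le2$, at the end of $I$ we have
$$\operatorname{tr}X^r\le2^r\big(1+5(7/8)^r\big)^D.$$
Letting $r\to\infty$ gives $\|X\|\le2$. Taking $r=p$ gives $\operatorname{tr}X^p\le e\,2^p$, so at most $N(\eta)$ eigenvalues are at least $\eta^2$. ∎

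## B Proof of Lemma 3

Let $P_t$ be the distribution of the evolved state $\psi$ at time $t$, for given angles. On an active pair, a gate replaces the probabilities $P_1,P_2$ by
$$\tfrac12(P_1+P_2)\big(1\pm\varrho\cos(2\theta-\varphi)\big),$$
where $0\le\varrho\le1$ and $\varphi$ do not depend on $\theta$. For $F_1,F_2\ge0$, Bonami's two-point inequality [15] states that
$$\sqrt{\Big(\frac{F_1+F_2}2\Big)^2+\frac12\Big(\frac{F_1-F_2}2\Big)^2}\le\Big(\frac{F_1^{3/2}+F_2^{3/2}}2\Big)^{2/3}.$$
Summing over pairs with the triangle inequality, we get for every $F\ge0$
$$\Big\|\sum P_tF\Big\|_{L^2(\theta_t)}\le\sum P_{t-1}\big(T_tF^{3/2}\big)^{2/3}.$$
Iterate this bound and apply Jensen's inequality at the initial time. The final distribution $P$ satisfies
$$\Big\|\sum PF\Big\|\le\Big(\sum qF^{3/2}\Big)^{2/3}.\tag{8}$$

By continuity, assume $q,q'>0$. Let $P'$ be the final distribution for $\psi'$, and evaluate $P'$ and $q'$ at $y\oplus s$. Put $F=|b|(q'/q)^{1/3}$ and $F'=|b|(q/q')^{1/3}$.

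The squared modulus of the sum in the lemma is at most $(\sum PF)(\sum P'F')$. By Cauchy–Schwarz and (8), its mean is at most $(\sum w|b|^{3/2})^{4/3}$. Hölder's inequality on the support of $b$ completes the proof. ∎

## C Proof of Lemma 4

A real polynomial is *stable* if it vanishes identically or has no zero with all variables in the open upper half-plane. For multi-affine polynomials with nonnegative coefficients, the following operations preserve stability [12, 16]:

- products in disjoint variables, derivatives in nonnegative directions, and setting variables to zero;
- taking a homogeneous part, and replacing every monomial by its complement;
- taking a convex combination of the polynomial and its image under a transposition of variables.

A quadratic form with nonnegative coefficients is stable exactly when its matrix has at most one positive eigenvalue. The polynomial $\alpha+\beta a+\beta'c+\alpha'ac$ is stable exactly when $\beta\beta'\ge\alpha\alpha'$.

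### C.1 A transport inequality

Let $\mu(S)\ge0$ be the coefficients of a multi-affine stable polynomial. Its variables form a distinguished pair $\{a,c\}$ and further pairs $\{a_i,c_i\}$, for $1\le i\le\ell$.

An assignment $\omega$ chooses one variable from each further pair. Let $M_\omega$ consist of these variables together with $a$ and $c$. Index its elements by *slots* $\alpha\in\{a,c,1,\dots,\ell\}$.

Put $Z_a=\sum_\omega\mu(M_\omega-a)$ and $Z_c=\sum_\omega\mu(M_\omega-c)$, and assume both are positive. Let $Z_i$ be the total weight of the sets containing neither $a$ nor $c$, both variables of pair $i$, and one variable of each other pair. For a real function $g$ on sets, let $g_a,g_c$ be its $\mu$-averages over the sets counted by $Z_a,Z_c$.

**Lemma C1.** With this notation,
$$\frac{Z_aZ_c}{Z_a+Z_c}(g_a-g_c)^2\le\Big(1+\frac{2\sum_iZ_i}{Z_a+Z_c}\Big)\sum_\omega\min_{r\in\mathbb R}\sum_\alpha\mu(M_\omega-\alpha)\big(g(M_\omega-\alpha)-r\big)^2.$$

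*Proof.* Only the homogeneous part of degree $\ell+1$ matters. By small convex combinations with transposed copies, and by continuity, we may assume that all its coefficients are positive.

*Construction.* Assign the pairs in order. For a partial assignment $\nu$, let $M_\nu$ consist of $a,c$ and the chosen variables. Let $W_\alpha(\nu)$ be the total weight of the completions of $M_\nu-\alpha$ by one variable from each unassigned pair. We choose numbers $h_\alpha$ so as to maintain
$$\sum_\alpha W_\alpha(\nu)h_\alpha=0.\tag{9}$$
At the root, take $h_a=1/Z_a$ and $h_c=-1/Z_c$.

When pair $i$ is assigned, keep the old values of $h$. Their sums in (9) at the two children are opposite, say $\Delta$ and $-\Delta$. The new slot has the same weight $W$ at both children. Give it the values $-\Delta/W$ and $\Delta/W$, respectively.

Each $h_i$ changes sign with the choice in pair $i$, whereas $M_\omega-i$ does not depend on that choice. Hence
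$$g_a-g_c=\sum_{\omega,\alpha}\mu(M_\omega-\alpha)\,h_\alpha\,g(M_\omega-\alpha).$$
By (9), we may subtract a separate constant from $g$ for each $\omega$. By Cauchy–Schwarz, it suffices to prove
$$\sum_{\omega,\alpha}\mu(M_\omega-\alpha)h_\alpha^2\le\frac1{Z_a}+\frac1{Z_c}+\frac{2\sum_iZ_i}{Z_aZ_c}.\tag{10}$$
Slots $a$ and $c$ give the first two terms. Slot $i$ gives the sum of $2\Delta^2/W$ over the nodes at which pair $i$ is assigned.

*A conserved potential.* Let pair $j$ be unassigned at $\nu$. For $\alpha\ne\beta$, let $C^j_{\alpha\beta}(\nu)$ be the total weight of the completions of $M_\nu-\alpha-\beta$ by both variables of pair $j$ and one variable from each other unassigned pair. Set
$$\Psi_j(\nu)=-\sum_{\alpha\ne\beta}C^j_{\alpha\beta}(\nu)h_\alpha h_\beta.$$
At the root, $\Psi_j=2Z_j/(Z_aZ_c)$. When a pair $i\ne j$ is assigned, the values of $\Psi_j$ at the children sum to its value at the parent. Indeed, the terms with two old slots add up, and the terms containing $h_i$ cancel.

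Thus (10) follows once we show that $2\Delta^2/W\le\Psi_i(\nu)$ at each node where pair $i$ is assigned.

*Using stability.* For each $j>i$, apply $\partial_{a_j}+\partial_{c_j}$ and then set $a_j=c_j=0$. Set the unchosen variables of earlier pairs to zero. Complement the monomials in the remaining variables, which are $M_\nu\cup\{a_i,c_i\}$.

The result is a stable quadratic form. Let $C$ be the bilinear form given by its Hessian, and extend $h$ by zero on $a_i,c_i$. For $e_\pm=e_{a_i}\pm e_{c_i}$, we have
$$C(e_\pm,e_\pm)=\pm2W,\quad C(e_+,e_-)=C(e_+,h)=0,\quad|C(e_-,h)|=2|\Delta|,\quad C(h,h)=-\Psi_i.$$
Since $C$ has only one positive eigenvalue, it is negative semidefinite on the $C$-orthogonal complement of $e_+$. Cauchy–Schwarz on that complement gives $4\Delta^2\le2W\Psi_i$. ∎

### C.2 Rapid mixing

Represent a trajectory by a network. Each time step has a *vertex* for its gate and a vertex for each idle wire. After each step, every wire passes through a *link* that performs the bit flip. Every edge joins a vertex and a link. There are $m\le2nD$ edges.

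On an edge $e$, include the variable $c_e$ when the sender's bit is $1$. Include $a_e$ when the receiver's bit is $0$. The polynomials of a gate, an idle wire and a link are, respectively,
$$aa'+cc'+\tfrac12(a+a')(c+c'),\qquad a+c,\qquad(1-\kappa)(a+c)+\kappa(1+ac).$$
All three are stable: the first has Hessian eigenvalues $2,0,-1,-1$, and the last uses $\kappa\le1/2$. Fixing the endpoints $x,y$ amounts to differentiating or setting variables to zero. The product is therefore stable. Let $\mu$ denote its coefficients.

Call a set *proper* if it contains exactly one variable of each edge. Proper sets of positive weight are trajectories, and their total weight is $Z=Q_I(x,y)$. Let $\pi$ be their normalized law. A trajectory is determined by the states of its vertices.

Any set of positive weight can be *repaired* to a proper one by making each link agree with its neighbouring vertices. Repairing two edges multiplies the weight by at least $\kappa^2$.

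Let $g$ be a function of the vertex states. Decompose its variance by revealing the edges in order:
$$Z\operatorname{Var}_\pi g=\sum_{e,\sigma}\frac{Z_aZ_c}{Z_a+Z_c}(g_a-g_c)^2.$$
Here $\sigma$ assigns the edges before $e$, and terms with $Z_aZ_c=0$ are omitted. Apply Lemma C1 to the polynomial conditioned on $\sigma$, with $e$ as the distinguished pair. Repair is injective on the sets counted by $Z_i$, and it preserves $\sigma$. Hence $Z_i\le\kappa^{-2}(Z_a+Z_c)$.

Now fix one set $M=\sigma\cup M_\omega$. Every vertex polynomial is homogeneous. Therefore, if $M-\alpha$ has positive weight and $\alpha$ belongs to a vertex $v$, then $M$ has one variable too many at $v$. Every other removal of positive weight must also occur at $v$.

It follows that the sets $M-\alpha$ of positive weight differ in the state of at most one vertex $v$. In the minimum of Lemma C1, take $r=E_vg$, the conditional $\pi$-average of $g$ over that vertex.

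Finally, repair each $M-\alpha$. A given proper set arises from at most $2m(m+1)$ triples $(e,M,\alpha)$. We conclude that
$$\operatorname{Var}_\pi g\le2m(m+1)\,\kappa^{-2}\,(1+2m\kappa^{-2})\sum_v\mathbb E_\pi(g-E_vg)^2.$$
The chain that resamples a random vertex thus has an inverse-polynomial spectral gap. Its eigenvalues are nonnegative, and $\log(1/\min\pi)$ is polynomial in $nD$. Any choice of valid vertex states gives a starting point. This proves the sampling claim.

The same bound holds for every flip probability in $[\kappa,1/2]$, and $Z=2^{-n}$ at flip probability $1/2$. Rescale the link weights to $1$ and the odds of a flip. Lower the odds from $1$ to $\kappa/(1-\kappa)$ in $O(m\log(1/\kappa))$ steps, each multiplying them by at least $1-1/m$. Each ratio of successive partition functions is the expectation of a variable in $[1/4,1]$. Estimating these ratios by sampling proves the first claim. ∎

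## D Proof of Proposition 1

### D.1 Bounded approximations exist

Fix $I,z,s$ and $0<\eta_0<1$, and write $N=N(\eta_0/2)$. Consider the map defined by $G_I(z,\cdot)$ on the sector $s$. Project its density onto the left singular vectors whose singular values are at least $\eta_0/2$. This changes the map by at most $\eta_0/2$. By Lemma 2, the resulting density $g$ satisfies $\sum w_I\|g\|^2\le2N$.

Set $g$ to zero wherever $\|g\|>B_0$, where $B_0^2=2N(4/\eta_0)^6$. These points have total weight $\beta\le(\eta_0/4)^6$. Apply Lemma 3 with $q=2Q_I(x,\cdot)$ and $q'=2Q_I(x',\cdot)$. It shows that removing these points changes the map by at most $2\beta^{1/6}\le\eta_0/2$.

By Lemma 1, $\tilde G_I(z,\cdot)$ is obtained from $G_I(z,\cdot)$ by an orthogonal projection of $L^2$. Applying this projection to $g$ gives two facts:

- $\|\tilde G_I\|\le\sqrt2$;
- for every $z,s$, the kernel $\tilde G_I$ is within $\eta_0$, in $\|\cdot\|_{z,s}$, of a kernel whose density is bounded by $B_0$.

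### D.2 The recursion

Halve the interval recursively. The resulting tree has height at most $h=\lceil\log_2D\rceil$. Set
$$\eta_j=\frac\gamma{2L}(29L)^{j-h},\qquad B=B_0+B_0^2/\eta_0.$$
Then $B=(2L/\gamma)^{O(\log^2D)}$. At each node $I$ of height $j$, we construct $A_I$ with density bounded by $B$ and with $\|A_I-\tilde G_I\|\le\eta_j$.

For a single gate, take $A_I=G_I$. Its nonzero entries have $w_I\ge1/4$, so its density is bounded by $4$.

For $I=I_1\cup I_2$, form $A_{I_1}*A_{I_2}$ using the list at the midpoint. By (2), its distance from $\tilde G_I$ is at most
$$L(2\sqrt2+1)\eta_{j-1}\le4L\eta_{j-1}.$$
By D.1, its density $v$ satisfies the hypothesis of Lemma 5 for every $z,s$, with $\eta=5L\eta_{j-1}$. Define $u_I$ by (3). The total error is at most $4L\eta_{j-1}+25L\eta_{j-1}=\eta_j$.

### D.3 Evaluation

Let $\nu$ be the law at the midpoint of a $Q$-trajectory conditioned to go from $x$ to $y$. Let $\nu'$ be the corresponding law for $x',y'$. With $z''=(r,r\oplus s)$, we have
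$$v(z,z')=\sum_{s\in\mathcal S_{\rm mid}}\sum_r\sqrt{\nu(r)\,\nu'(r\oplus s)}\ u_{I_1}(z,z'')\,u_{I_2}(z'',z').$$
The two factors depend on disjoint sets of angles, so $\|v(z,z')\|\le LB^2$. Lemma 4 samples $\nu$ and estimates
$$\nu(r)=\frac{Q_{I_1}(x,r)\,Q_{I_2}(r,y)}{Q_I(x,y)}.$$

Estimate $v$ by (5), with $M$ samples per sector. Use accuracy $\xi'$ in the recursive calls and in Lemma 4. Estimate $\Sigma_v$ by (5) from $M$ further estimates of $v$. Then apply (3) to these estimates.

Clipping is $1$-Lipschitz. The map $\Sigma\mapsto\phi_\eta(\Sigma)$ is $(5\eta^2)^{-1}$-Lipschitz in Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. All sampled vectors have norm at most $LB^2$. The expected error is therefore at most
$$K(\xi'+M^{-1/2}),\qquad K=(LB/\eta_0)^{O(1)}.$$

Choose $\xi'=\xi/(2K)$ and $M=\lceil(2K/\xi)^2\rceil$. Over the whole recursion, the requested accuracy is never smaller than $\xi(2K)^{-h}$. Each call therefore makes at most $(K^h/\xi)^{O(1)}$ further calls, and the total number of calls is $(K^h/\xi)^{O(h)}$.

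It remains to represent the vectors. At a leaf they have five Fourier coefficients. At any other node they are linear combinations of products of vectors returned by the two children. The Gram matrix of all vectors produced at a node is thus computable from the children's Gram matrices in polynomial time. The spectral function and the clipping in (3) require only this Gram matrix. Both are Lipschitz, so it suffices to compute them to inverse-polynomial accuracy in $K^h/\xi$. Substituting the value of $K$ gives the stated running time. ∎

## E Proofs of Theorems 2 and 3

### E.1 Proof of Theorem 2

Dephasing removes exactly the histories with $s_t\not\subseteq H_t$ for some $t$. Since $\rho$ or $O$ is diagonal, either $s_0=0$ for all contributing histories or $s_D=0$ for all of them. By Lemma 1, distinct histories are orthogonal.

Group the removed histories by their last offending time $t$ and their sector $s$ at that time. This group contributes $\operatorname{tr}(\rho_t\tilde O_{t,s})$. Here $\rho_t$ is the exact state, and $\tilde O_t$ is $O$ pulled back through the gates and dephasings after time $t$. Its part in sector $s$ is $\tilde O_{t,s}$.

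Let $q_t$ be the mean diagonal of $\rho_t$, and put $\mathcal N_t(A)=\operatorname{tr}(\operatorname{diag}(q_t)A^2)$ for Hermitian $A$. If $s$ contains some $i\notin H_t$, splitting according to the bit $y_i$ gives
$$\sum_y\sqrt{q_t(y)q_t(y\oplus s)}\le2\sqrt{m_t(i)}\le2\sqrt\delta.$$
The proof of Lemma 3 also applies to mixed states, since $|\rho_t(y,y')|^2\le\rho_t(y,y)\rho_t(y',y')$. Conditioning on the later angles, we obtain
$$\|\operatorname{tr}(\rho_t\tilde O_{t,s})\|^2\le(2\sqrt\delta)^{1/3}\,\mathbb E\,\mathcal N_t(\tilde O_{t,s}).$$

The quantity $\mathcal N_t$ is additive over sectors. Also $\mathbb E_{\theta_t}\,U_t\operatorname{diag}(q_{t-1})U_t^\dagger=\operatorname{diag}(q_t)$. Hence, for $t\ge1$,
$$\sum_{s\not\subseteq H_t}\mathbb E\,\mathcal N_t(\tilde O_{t,s})=\mathbb E\,\mathcal N_t(\tilde O_t)-\mathbb E\,\mathcal N_{t-1}(\tilde O_{t-1}).$$
At $t=0$, the left side is at most $\mathbb E\,\mathcal N_0(\tilde O_0)$. The sum over $t$ is therefore at most $\mathcal N_D(O)\le1$, which proves the error bound.

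For the algorithm, implement dephasing by sampling measurement outcomes. The qubits outside $H_t$ are then in a basis state. The number of nonzero amplitudes is at most
$$\sum_{j\le k}\binom{|H_t|}j\le(e/\delta)^k.$$
After each gate, only its two qubits may need to be measured. In case 2, initialize by sampling from $|\zeta|^2$, keeping the bits outside $H_0$, and querying the compatible amplitudes. Take $\delta=\varepsilon^{12}/256$ and average $\langle O\rangle$ over $\lceil2/\varepsilon^2\rceil$ runs. ∎

### E.2 Proof of Theorem 3

We use the counters of Misra and Gries [17]. Let $M=\lceil\varepsilon^{-2}\rceil$, and start with the counter vector $c=\delta_{x_0}$ and the state $|x_0\rangle$. At each gate, do the following.

1. Apply $T_t$ to $c$ and $U_t$ to the stored amplitudes.
2. Subtract the $(M+1)$-st largest counter (zero if there is none) from every counter, replacing negative values by zero.
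3. Delete the amplitudes whose counter is zero.

At most $M$ entries survive, so each gate costs $O(M)$ operations.

Subtracting $r$ removes total mass at least $(M+1)r$. The subtracted amounts therefore sum to at most $1/(M+1)$. Each $T_t$ contracts the supremum norm. At the end, we thus have $T_{(0,D]}(x_0,x)-c(x)\le1/(M+1)$ for every $x$.

Distinct basis-state paths from $x_0$ carry distinct monomials, with one factor $1$, $\cos\theta_t$ or $\sin\theta_t$ per gate. These monomials are orthogonal, and the squared norm of each is the probability of its path under $T$. By induction, the retained paths ending at $x$ have total probability at least $c(x)$. The overlap of the stored vector with $y$ therefore has mean-square error at most
$$\sum_x|y_x|^2\big(T_{(0,D]}(x_0,x)-c(x)\big)\le\frac1{M+1}\le\varepsilon^2.\qquad∎$$
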